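\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
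\newcommand{\head}[1]{\medskip\par\noindent{\bf #1}}

\begin{document}

\title{Debiasing Without the Biasing Functions:\\ Three Observations per Database Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training sets are often assembled from many databases, each of which sees only a part of the target population. Reweighting removes the resulting bias when the selection rules are known, but they rarely are. We consider $K$ databases of $m$ observations each, drawn from an arbitrary target distribution conditioned on $K$ unknown overlapping sets from a class of VC dimension $d\ge2$, and we study the minimax excess risk. With two observations per database, learning is impossible. With three, the bias can be removed although no individual set can be learned, and the optimal rate is $K^{-1/(d+2)}$. For general $m\ge3$, the optimal rate is $(Km)^{-1/2}+\log(m)/m$ when $K$ is polynomially smaller than $m^d$, and $(Km^2)^{-1/(d+2)}$ once $K$ exceeds $m^d$ by a polylogarithmic factor. In between, our bounds differ by a factor of order at most $\log^2m$. The upper bounds are attained by weighted empirical risk minimization. For fixed $m\ge3$, finite VC dimension is also necessary for uniform consistency.
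\end{abstract}

\noindent{\bf Keywords:} Sampling bias; unknown truncation; incidental parameters; minimax rates

\section{Introduction}

Large training sets are seldom collected according to a single design. An image database, for instance, may merge the pictures of thousands of contributors or cameras, each of which only records certain classes, places or lighting conditions. Regions of the population that many sources can see are then over-represented, and a rule trained on the merged data is tuned to the wrong distribution. The biased sampling models of \citet{vardi} and \citet{gvw} describe this situation. When the biasing function of every source is known, \citet{cl} showed that a weighted form of Empirical Risk Minimization (ERM) restores the usual learning rate.

Knowing the biasing functions is the main obstacle to using this theory. \citet{clv} proposed to learn them from the biased databases themselves, and proved that the guarantees survive if each function is approximated within $C/\sqrt n$ in the uniform norm, where $n$ is the total sample size. They left open the problem of finding such approximations in a general way. The difficulty is already present for the basic model in which each source samples from an unknown subpopulation. Two indicator functions at uniform distance less than one are equal, so their theorem applies to an estimated subpopulation only if it is recovered exactly. Moreover, a source that contributes a handful of observations reveals almost nothing about its subpopulation.

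In this paper, we treat unknown subpopulations without any assumption on the target distribution. We find that learning them is not necessary. Suppose that $K$ databases contain $m$ observations each, and that their selection sets overlap and belong to a class of VC dimension $d\ge2$. For any fixed $\eta\in(0,1]$, the minimax excess risk over such classes has the following order.
\begin{center}
\begin{tabular}{lll}
\toprule
Size of a database & Number of databases & Minimax excess risk\\
\midrule
$m\le2$ & any & $1$\\
$m\ge3$ & $K\le m^{d-\eta}$ & $(Km)^{-1/2}+\log(m)/m$\\
$m\ge3$ & $K\ge m^d(\log m)^{d+2}$ & $(Km^2)^{-1/(d+2)}$\\
\bottomrule
\end{tabular}
\end{center}
In the remaining range, it is between $1/(m\log m)$ and $\log(m)/m$, up to constants.

As databases are added, the problem thus goes through three phases. Up to $K\approx m/\log^2m$, the rate is that of an unbiased sample. From there to about $m^d$, further databases bring essentially nothing. Beyond $m^d$ the error decreases again, and it tends to zero even for $m=3$. In this last phase, the VC dimension appears in the exponent of the rate.

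Section~\ref{sec:method} presents the model, the method and the upper bounds. Section~\ref{sec:limits} gives the lower bounds. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}. The proofs of the theorems are in the Appendix.

\section{Debiasing Unknown Sources - Methodology}\label{sec:method}

We set up the framework in Section~\ref{sec:model} and explain how the weights are learned in Section~\ref{sec:weights}. Throughout, $\nu f$ or $\nu(f)$ is the integral of $f$ with respect to $\nu$, $\one_S$ is the indicator of $S$, and $\avg$ denotes an arithmetic mean, taken over $k\le K$ unless stated otherwise.

\subsection{Biased Sampling with Unknown Selection Sets}\label{sec:model}

Let $P$ be an unknown distribution on $\cZ=\mathcal X\times\mathcal Y$. Given a loss $\ell$ and a hypothesis set $\cH$, we look for $h\in\cH$ with small excess risk $R(h)-\inf_{\cH}R$, where $R(h)=\E_P[\ell(h(x),y)]$. We observe independent databases $\cD_k=\{z^{(k)}_1,\dots,z^{(k)}_m\}$, $k\le K$, where $\cD_k$ is an i.i.d.\ sample from
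\[
P_k=P(\,\cdot\mid S_k)=\frac{\one_{S_k}}{\Omega_k}\,P,\qquad \Omega_k=P(S_k).
\]
The sets $S_1,\dots,S_K$ are deterministic and unknown, and may depend on both $x$ and $y$. We put $n=Km$, and write $\Var_k$ and $\Cov_k$ for variance and covariance under $P_k$. Fix $\alpha,\gamma\in(0,1/4]$ and an integer $d\ge2$.

\begin{assumption}\label{a:mass}
For all $k$, we have $\Omega_k\ge\alpha$.
\end{assumption}

\begin{assumption}\label{a:overlap}
For all $g\in L_2(P)$, we have $\avg_k\Var_k(g)\ge\gamma\Var_P(g)$.
\end{assumption}

\begin{assumption}\label{a:vc}
The sets $S_k$ belong to a known class $\cS$ of VC dimension at most $d$.
\end{assumption}

\begin{assumption}\label{a:loss}
The functions in $\cF=\{(x,y)\mapsto\ell(h(x),y):h\in\cH\}$ take values in $[0,1]$, and the covering numbers satisfy $\cN(s,\cF,L_2(\nu))\le(C_\cH/s)^V$ for all probability measures $\nu$ and all $s\in(0,1]$.
\end{assumption}

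Assumption~\ref{a:overlap} says that a function which is nearly constant on every $S_k$ is nearly constant. It is a quantitative version of the usual requirement that the sets cover the population and have a connected overlap graph, in a form that remains meaningful as $K$ grows. Since $\Var_k(g)\ge\frac12\iint_{S_k\times S_k}(g(z)-g(z'))^2\,dP\,dP$, it holds for instance if almost every pair of points lies in at least $\gamma K$ of the sets. Assumption~\ref{a:loss} is the complexity condition of \citet{clv}.

Some restriction on the values of unknown biasing functions $\omega_k$ is unavoidable. Indeed, multiplying $P$ by a positive density $g$ and dividing every $\omega_k$ by $g$ leaves the data unchanged. Here, this common factor is fixed by the fact that $\omega_k=\one_{S_k}$ only takes the values $0$ and $1$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to factors depending only on $\alpha,\gamma,d,C_\cH,V$. These parameters are known to the learner. As is customary, suprema and approximate minimizers are assumed to be measurable.

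\subsection{Learning the Debiasing Weights}\label{sec:weights}

The pooled observations have average distribution
\[
Q=\avg_kP_k=\rho P,\qquad\text{where}\qquad\rho=\avg_k\frac{\one_{S_k}}{\Omega_k}.
\]
The function $\rho$ is bounded above and away from zero (Lemma~\ref{l:rho}), and the ideal weight of an observation $z$ is $1/\rho(z)$. Hence only one function has to be learned, up to a constant factor. Whatever $K$ is, it belongs to a fixed multiple of the convex hull of $\{0\}\cup\{\one_S:S\in\cS\}$. By Assumption~\ref{a:overlap}, a candidate $w$ is proportional to $\rho$ exactly when $w/\rho$ is constant on every $S_k$. We give two ways of checking this from the data.

\head{Large databases.}
For any bounded test function $a$, we have
\begin{equation}\label{eq:large}
Q(a\one_{S_k}/w)-P_k(a)\,Q(\one_{S_k}/w)=\Omega_k\Cov_k(a,\rho/w).
\end{equation}
If $m$ is large, $S_k$ can be replaced by the member of $\cS$ that contains $\cD_k$ and the fewest pooled observations. We then choose $w$ so that the average of the left-hand sides is small for all $a$ in a suitable class. The resulting bound contains a term $\log(m)/m$, which does not decrease with $K$.

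\head{Three observations identify the target.}
To do without the sets, suppose first that $z$ and $z'$ are atoms of $P$. A database of size three equals $(z,z,z')$ and $(z,z',z')$ with respective probabilities
\[
P(z)^2P(z')\,\frac{\one_{S_k}(z)\one_{S_k}(z')}{\Omega_k^3}\qquad\text{and}\qquad P(z)P(z')^2\,\frac{\one_{S_k}(z)\one_{S_k}(z')}{\Omega_k^3}.
\]
The factor that depends on $k$ is the same, so it cancels in the ratio even after averaging over $k$. Images are never repeated, but the cancellation has a counterpart in general spaces. Let $L_k=dP_k/dQ=\one_{S_k}/(\Omega_k\rho)$, and define the bilinear form
\[
\Theta(a,v)=\avg_k\,P_k(a)\,Q(vL_k^2).
\]
Because $\one_{S_k}^2=\one_{S_k}$, we have $Q(vL_k^2)=P_k(v/\rho)/\Omega_k$. Therefore
\begin{equation}\label{eq:key}
\Theta(1,aw)-\Theta(a,w)=\avg_k\frac{\Cov_k(a,w/\rho)}{\Omega_k}.
\end{equation}

\begin{proposition}
Under Assumptions~\ref{a:mass} and~\ref{a:overlap}, and for arbitrary measurable sets $S_k$, the target $P$ is determined by $\avg_kP_k^{\otimes3}$, the law of three observations from a random database.
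\end{proposition}

\begin{proof}
This law determines its marginal $Q$. For a finite partition $\Pi$ of $\cZ$, it also determines the mean of $a(z_1)v(z_2)\sum_{B\in\Pi}\one_B(z_2)\one_B(z_3)/Q(B)$, where null cells are omitted. This mean equals $\avg_kP_k(a)\,Q(vL_k\,\E_Q[L_k\mid\Pi])$, which tends to $\Theta(a,v)$ along the directed set of partitions. So $\Theta$ is determined. By \eqref{eq:key}, a bounded $w$ satisfies $\Theta(1,aw)=\Theta(a,w)$ for all bounded $a$ if and only if $w/\rho$ is constant: for the direct implication, take $a=w/\rho$. This determines $\rho$ up to a factor, and hence $P$.
\end{proof}

\head{From identification to estimation.}
Here is an outline of the estimator. Cover $\cS$ at accuracy $\varepsilon$ by $M\lesssim\varepsilon^{-d}$ sets $T$. Given a rough estimate $\tilde w$ of $\rho$, every $L_k$ is close to the span of the $M$ functions $\one_T/\tilde w$. Two observations from $\cD_k$ give a nearly unbiased estimate of the squared norm of the projection of $L_k$ on this span, and we do not need to know which $T$ is close to $S_k$. A third observation estimates $P_k(a)$. For one database this estimate is useless, as its variance can be of order $M/m^2$. After averaging over the databases, the error is of order $\varepsilon+\sqrt{\varepsilon^{-d}/(Km^2)}$, which is $(Km^2)^{-1/(d+2)}$ for the best $\varepsilon$. The proof has to construct $\tilde w$ from scratch, to compute the projections without knowing $Q$, and to make the estimate uniform in $(a,v)$ at no cost in the rate.

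\medskip
Both procedures return nonnegative weights $\pi_{ki}$ that sum to one. Let
\[
\Err=\sup_{f\in\cF}\Big|\sum_{k,i}\pi_{ki}f\big(z^{(k)}_i\big)-Pf\Big|.
\]
A minimizer of the weighted empirical risk has excess risk at most $2\,\Err$.

\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:mass}--\ref{a:loss}, weights with the following guarantees can be computed without knowledge of $P$ or of the $S_k$.
\begin{enumerate}
\item[(i)] For all $K,m\ge1$,
\[
\E[\Err]\lesssim\frac1{\sqrt{Km}}+\frac{\log(2m)}m.
\]
\item[(ii)] For $m\ge3$ and $K\ge m^d(\log m)^{d+2}$,
\[
\E[\Err]\lesssim(Km^2)^{-1/(d+2)}.
\]
\end{enumerate}
\end{theorem}

No smoothness or dimension condition is placed on $P$, and $\cZ$ need not carry a metric. If the sets are known, the proof of (i) gives the rate $(Km)^{-1/2}$. The other terms are therefore due to the sets being unknown.

\section{Limits of Debiasing}\label{sec:limits}

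We now show that these terms cannot be avoided, even when choosing between two classifiers.

\begin{theorem}\label{t:lower}
For each $d\ge2$, there are a countable space $\cZ$, a class $\cS$ of VC dimension at most $d$, and a set $\cH$ of two classifiers with the following property. For all $K,m$ and every learner with values in $\cH$, there are $P$ and $S_1,\dots,S_K\in\cS$ satisfying Assumptions~\ref{a:mass} and~\ref{a:overlap} with $\alpha=\gamma=1/4$, for which the expected excess $0$--$1$ risk is at least a positive constant, depending on $d$, times
\begin{enumerate}
\item[(i)] $1$, if $m\le2$;
\item[(ii)] $(Km)^{-1/2}+\log(em^d/K)/m$, if $K\le m^d$;
\item[(iii)] $(Km^2)^{-1/(d+2)}$, if $K\ge m^d$.
\end{enumerate}
\end{theorem}

The table in the introduction follows from Theorems~\ref{t:upper} and~\ref{t:lower}. The lower bounds come from two scenarios.

\head{Class imbalance scenario.}
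Some databases see both labels and the others see only one. With two observations per database, an excess of one label in the population can be exactly offset by an excess of databases that only see the other label.

\head{Hidden exclusion scenario.}
Each database misses a fraction $1/q$ of the positive examples, namely a random hyperplane over the field with $q$ elements. The class balance is then shifted by about $1/q$. There are at least $q^d$ hyperplanes, and non-parallel ones are independent events, so that the exclusions are hard to detect.

\medskip
The second scenario can be embedded in any class that shatters large sets. This characterizes the prior knowledge that is needed for debiasing.

\begin{corollary}\label{c:vc}
Fix $m\ge3$ and $\alpha,\gamma\in(0,1/4]$, and let $\cS$ be a class of measurable sets in a space whose singletons are measurable. The following are equivalent.
\begin{enumerate}
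\item[(a)] The class $\cS$ has finite VC dimension.
\item[(b)] For every measurable $f\colon\cZ\to[0,1]$, there is an estimator of $Pf$ whose expected absolute error tends to zero as $K\to\infty$, uniformly over all $P$ and $S_1,\dots,S_K\in\cS$ that satisfy Assumptions~\ref{a:mass} and~\ref{a:overlap}.
\end{enumerate}
\end{corollary}

\section{Related Works}\label{sec:related}

To our knowledge, no distribution-free rate was available for several samples with unknown selection sets. We review the closest results and the origin of our tools.

\head{Biased Sampling Models.}
The biasing functions are known in \citet{vardi}, \citet{gvw} and \citet{cl}, and known up to a uniform error in \citet{clv}. They are also known in the recent finite-sample analysis of normalizing constants by \citet{micaletto}. \citet{kleinberg} learn a distribution on a finite domain from providers who condition it on known sets. \citet{gilbert} allow the biasing functions to depend on an unknown finite-dimensional parameter, for a fixed number of large samples. In our model every database brings its own nuisance parameter, as in the problem of \citet{neyman}.

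\head{Unknown Truncation.}
A single sample truncated to an unknown set cannot identify an arbitrary distribution. Existing estimators therefore assume a Gaussian target \citep{ktz,lssw}, an exponential family \citep{lmz}, or a linear regression model \citep{kouridakis}. We use overlap between sources in place of such assumptions. The set estimator in Theorem~\ref{t:upper}(i) is the positive-unlabeled rule of \citet{liu}. \citet{lmz} show that a VC class can be learned from positive examples at a near-linear rate when the unlabeled distribution is comparable to the target. Part (i) combines this idea with the estimating equation \eqref{eq:large}. Part (ii) covers a range where it beats the accuracy with which a single set can be learned.

\head{Unobserved Choice Sets and Grouped Samples.}
On a finite space, our model is a logit choice model with unobserved choice sets. \citet{crawford} eliminate these sets by conditioning on observed choices, and the cancellation for atoms in Section~\ref{sec:weights} is of this kind. Three observations per group also identify a finite mixture whose components are linearly independent \citep{vs}, and \citet{aguiar} prove a result of this type for latent choice sets. We need neither repeated values nor linear independence, and all $K$ sets may be different.

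\head{Tools.}
Estimating a quadratic functional by projection is classical \citep{laurent}. Inverting an empirical Gram matrix for this purpose appears in \citet{mnr}, and \citet{de} use a related statistic to detect the truncation of a known distribution. Our preliminary estimate is built from pairwise tests, in the manner of Le Cam and \citet{birge}. Chaining of robust mean estimators is used by \citet{bartl}. The lower bounds use the standard second moment method for mixtures.

\section{Conclusion}\label{sec:conclusion}

We have shown that the bias caused by unknown selection sets can be removed for an arbitrary target, provided that the sets overlap, have finite VC dimension, and are each sampled three times. The rates are optimal for the worst class of a given dimension, except near $K=m^d$, where a logarithmic gap remains. We have not tracked the dependence on $\alpha$, $\gamma$ and $d$, and our procedures are not computationally efficient. Two questions seem most useful to pursue: 1) finding the exact rate for geometric classes such as boxes or halfspaces, which may be faster than the worst case, and 2) designing efficient algorithms for these classes.

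\appendix

\section{Proof of Theorem~\ref{t:upper}}

\subsection{Preliminaries}

Call $I\subset\{1,\dots,K\}$ \emph{admissible} if $\avg_{k\in I}\Var_k(g)\ge(\gamma/2)\Var_P(g)$ for all $g\in L_2(P)$. The full index set is admissible. Put $\rho_I=\avg_{k\in I}\one_{S_k}/\Omega_k$, $Q_I=\rho_IP$ and $\beta=\alpha\gamma/4$.

\begin{lemma}\label{l:rho}
If $I$ is admissible, then $\beta\le\rho_I\le1/\alpha$ holds $P$-almost everywhere.
\end{lemma}

\begin{proof}
The upper bound is clear. Let $A$ be measurable. If $P(A^c)\ge\alpha/2$, then
\[
Q_I(A)\ge\avg_{k\in I}\Var_k(\one_A)\ge(\gamma/2)P(A)P(A^c)\ge\beta P(A).
\]
Otherwise $P_k(A^c)\le1/2$ for all $k$, and $Q_I(A)\ge1/2\ge\beta P(A)$.
\end{proof}

In particular, norms and variances under $P$ and $Q_I$ are comparable, and $dP_k/dQ_I\lesssim1$ for every $k\le K$.

\head{Small classes.}
Let $p=2d/(d+1)<2$. Call a class $\cG$ of functions \emph{small} if $|g|\lesssim1$ for $g\in\cG$ and $\log\cN(s,\cG,L_2(\nu))\lesssim s^{-p}$ for all probability measures $\nu$ and all $s\in(0,1]$. Finite unions of small classes are small, and so is the image of finitely many small classes under a fixed Lipschitz function. Let $\hat\nu$ be the empirical measure of $N$ independent points whose laws average to $\nu$. For a small class, symmetrization, Dudley's entropy bound and the bounded differences inequality show that $\zeta=\sup_{\cG}|\hat\nu g-\nu g|$ satisfies
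\begin{equation}\label{eq:ulln}
\E\zeta\lesssim N^{-1/2},\qquad\mathbb P(\zeta>\E\zeta+x)\le e^{-cNx^2}.
\end{equation}
We use two entropy bounds. First, for every $\nu$ and $\varepsilon\in(0,1]$, the class $\cS$ contains an $\varepsilon$-net for the distance $\nu(S\triangle T)$ of size at most $e(d+1)(2e/\varepsilon)^d$ \citep{haussler}. Second, if a uniformly bounded class has $L_2(\nu)$ covering numbers $O(s^{-W})$, then the logarithms of those of its convex hull are $O(s^{-2W/(W+2)})$, with constants that do not depend on $\nu$ \citep[Theorem~2.6.9]{vw}. Taking $W=2d$, we see that the class of finite sums
\[
\cU=\Big\{\sum_jc_j\one_{T_j}:\ T_j\in\cS,\ \sum_j|c_j|\le8\alpha^{-6}\gamma^{-2}\Big\}
\]
is small. Hence so are the class of candidates and the class of test functions,
\begin{align*}
\cW&=\big\{\min(\max(u,\beta),1/\alpha):\ u\in\cU\big\},\\
\cA&=\Big\{\frac{(f-c)w/w'+u_1}{\max(u_2,\alpha\beta)}:\ f\in\cF,\ c\in[0,1],\ w,w'\in\cW,\ u_1,u_2\in\cU\Big\}.
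\end{align*}
For admissible $I$, we modify $\rho_I$ on a null set so that $\rho_I\in\cW$.

\begin{lemma}\label{l:poisson}
Let $I$ be admissible and $c_k\in[\alpha,1/\alpha]$. Let $\varphi=(f-c)w/w'$, with $f,c,w,w'$ as above, and suppose that $P\varphi=0$. Then some $a\in\cA$ satisfies
\[
\avg_{k\in I}c_k\Cov_k(a,g)=P(\varphi g)\qquad\text{for all }g\in L_2(P).
\]
\end{lemma}

\begin{proof}
On centered functions, the left-hand side is an inner product equivalent to that of $L_2(P)$, with lower constant $\alpha\gamma/2$. The Riesz representation theorem gives a solution with $\|a\|_{L_2(P)}\le2\|\varphi\|_\infty/(\alpha\gamma)\le8\alpha^{-3}\gamma^{-2}$. The identity extends to all $g$, because both sides vanish on constants. As $\Cov_k(a,g)=P(\one_{S_k}(a-P_ka)g)/\Omega_k$, it says that $u_2a-u_1=\varphi$ almost everywhere, where
\[
u_1=\avg_{k\in I}\frac{c_kP_k(a)}{\Omega_k}\one_{S_k},\qquad u_2=\avg_{k\in I}\frac{c_k}{\Omega_k}\one_{S_k}\ge\alpha\beta.
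\]
Since $|P_ka|\le\|a\|_{L_2(P)}/\alpha$, both $u_1$ and $u_2$ belong to $\cU$.
\end{proof}

\subsection{Proof of Part (i)}

Let $Q=\avg_kP_k=\rho P$. Let $\hat P_k$ be the empirical measure of $\cD_k$, and $\hat Q=\avg_k\hat P_k$. Let $\zeta$ be the supremum of $|\hat Qg-Qg|$ over the small class formed by the functions $\one_S$, $\one_S/w$, $a\one_S/w$, $f/w$ and $1/w$, for $S\in\cS$, $w\in\cW$, $a\in\cA$, $f\in\cF$. Then $\E\zeta\lesssim n^{-1/2}$.

\head{Estimating the sets.}
Let $\hat S_k$ minimize $\hat Q(S)$ among the $S\in\cS$ that contain $\cD_k$. As $S_k$ is feasible, $Q(\hat S_k)\le Q(S_k)+2\zeta$. Hence
\[
Q(\hat S_k\triangle S_k)=Q(\hat S_k)-Q(S_k)+2Q(S_k\setminus\hat S_k)\lesssim\zeta+P_k(\hat S_k^c).
\]
The probability that some $S\in\cS$ contains $\cD_k$ while $P_k(S^c)>x$ is at most $2(2m+1)^d2^{-mx/2}$ \citep{behw}. Integrating gives $\E P_k(\hat S_k^c)\lesssim\log(2m)/m$.

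\head{Estimating the weights.}
Let $\Gamma(a,w)$ be the average over $k$ of \eqref{eq:large}. Let $\hat\Gamma(a,w)$ be obtained by replacing $Q,P_k,S_k$ with $\hat Q,\hat P_k,\hat S_k$ in the left-hand sides. Then
\[
\zeta':=\sup_{\cA\times\cW}|\hat\Gamma-\Gamma|\lesssim\zeta+\avg_kQ(\hat S_k\triangle S_k)+\sup_{\cA\times\cW}\Big|\avg_k(\hat P_k-P_k)(a)\,Q(\one_{S_k}/w)\Big|.
\]
The last term is an empirical process on the $n$ independent points $(k,z^{(k)}_i)$, indexed by the functions $(k,z)\mapsto a(z)Q(\one_{S_k}/w)$. This class is small, because an $L_2(Q)$ net of $\cW$ gives a uniform net for the second factor. Thus $\E\zeta'\lesssim n^{-1/2}+\log(2m)/m$.

Let $\hat w\in\cW$ minimize $\sup_{a\in\cA}|\hat\Gamma(a,w)|$ up to $1/n$. Since $\Gamma(\cdot,\rho)=0$, we have $\sup_{\cA}|\Gamma(\cdot,\hat w)|\le2\zeta'+1/n$. Lemma~\ref{l:poisson}, with $c_k=\Omega_k$, $\varphi=f-Pf$ and $g=\rho/\hat w$, yields
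\[
|Q(f/\hat w)-P(f)\,Q(1/\hat w)|\le2\zeta'+1/n\qquad\text{for all }f\in\cF.
\]
The weights $\pi_{ki}\propto1/\hat w(z_i^{(k)})$ therefore satisfy $\Err\lesssim\zeta+\zeta'+1/n$. \qed

\subsection{Proof of Part (ii)}

Put $\delta=(Km^2)^{-1/(d+2)}$ and $r=\delta^{6/11}$. The condition on $K$ says that $\delta\le1/(m\log m)$, which is less than $1/e$. It follows that
\begin{equation}\label{eq:num}
K\ge\delta^{-d},\qquad n\ge\delta^{-3},\qquad m\delta\log(1/\delta)\le2,\qquad 1/n=m\delta^{d+2}.
\end{equation}
Since $\Err\le1$, we may assume that $\delta$ is smaller than any given constant, and we may discard events of probability $O(\delta)$. Whenever a step below is undefined, the procedure returns uniform weights.

\head{Step 1: splitting the data.}
Assign each index $k$ independently and uniformly to one of three groups $I_0,I_1,I_2$. We claim that, with probability $1-O(1/K)$, every group is admissible and has size between $K/4$ and $2K/5$. The sizes are handled by Chebyshev's inequality. Fix a group $I$, and let $\xi_k=2$ if $k\in I$ and $\xi_k=-1$ otherwise. These variables are independent and centered. If $Pg=0$ and $Pg^2=1$, then
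\[
\Big|\avg_k\xi_k\Var_k(g)\Big|\le\sup_z\Big|\avg_k\frac{\xi_k\one_{S_k}(z)}{\Omega_k}\Big|+\Big\|\avg_k\frac{\xi_k\one_{S_k\times S_k}}{\Omega_k^2}\Big\|_{L_2(P\otimes P)}.
\]
The dual class of $\cS$ has VC dimension less than $2^{d+1}$ \citep{assouad}. By Sauer's lemma, the vector $(\one_{S_k}(z))_{k\le K}$ thus takes at most $(K+1)^{2^{d+1}}$ values. By Hoeffding's inequality, the first term exceeds $\gamma/8$ with probability $O(1/K)$. The same holds for the second term, whose second moment is $O(1/K)$. Outside these events, $(3/K)\sum_{k\in I}\Var_k(g)\ge3\gamma/4$ for all such $g$. Together with $|I|\le2K/5$, this proves the claim.

We fix such a split. \emph{From now on, $Q=Q_{I_0}$, $\rho=\rho_{I_0}$ and $L_k=dP_k/dQ=\one_{S_k}/(\Omega_k\rho)$.} For $l=1,2$, let
\[
\Theta_l(a,v)=\avg_{k\in I_l}P_k(a)\,Q(vL_k^2),\qquad\cE_l(a,g)=\avg_{k\in I_l}\frac{\Cov_k(a,g)}{\Omega_k}.
\]
Exactly as in \eqref{eq:key},
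\begin{equation}\label{eq:keyl}
\Theta_l(1,aw)-\Theta_l(a,w)=\cE_l(a,w/\rho).
\end{equation}
We also have $|\Theta_l(a,v)|\lesssim Q|a|\,Q|v|$, and $|\cE_l(a,g)|\lesssim\|a\|_{L_2(Q)}\|g-c\|_{L_2(Q)}$ for any constant $c$.

In each database take three disjoint blocks of $\lfloor m/3\rfloor\ge m/5$ observations, with empirical measures $\hat P_k^0,\hat P_k^1,\hat P_k^2$. For $l=0,1,2$, let $\hat Q^l=\avg_{k\in I_0}\hat P_k^l$. These three measures are independent. Each is based on $N\asymp n$ independent points whose laws average to $Q$. Define the small classes
\begin{align*}
\cV_0&=\{0,1\}\cup\cA\cup\cW\cup\{aw:a\in\cA,\,w\in\cW\},\\
\cV&=(\cV_0-\cV_0)\cup\big\{(\log(w'/w)-c)\,w':\ w,w'\in\cW,\ |c|\le\log(1/(\alpha\beta))\big\}.
\end{align*}
Let $E_l$ be the event that $|\hat Q^lg-Qg|\le r^2$ for all functions $g$ of the forms
\[
|v|,\quad v_\pm,\quad v_\pm\one_{S\triangle T},\quad v_\pm\one_T/w^2,\quad\log(w/w'),\quad\log^2(w/w'),\quad f/w,\quad1/w,
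\]
where $v\in\cV$ has positive and negative parts $v_\pm$, and $S,T\in\cS$, $w,w'\in\cW$, $f\in\cF$. Since $nr^4\ge\delta^{-9/11}$, \eqref{eq:ulln} gives $\mathbb P(E_l^c)\lesssim\delta$. We condition on the observations in $\hat Q^0$ and assume that $E_0$ holds.

Let $\dist(w,w')$ be the standard deviation of $\log(w/w')$ under $\hat Q^0$. This is a pseudometric on $\cW$, and $|\dist(w,w')^2-\Var_Q(\log(w/w'))|\lesssim r^2$. Taking $c=\exp(Q\log(w/\rho))$, we obtain
\begin{equation}\label{eq:close}
\dist(w,\rho)\lesssim r\quad\Longrightarrow\quad\|w/\rho-c\|_{L_2(Q)}\lesssim r\ \text{ for some }c\asymp1.
\end{equation}

\head{Step 2: estimating one value of the bilinear form.}
The next lemma takes two candidates, and requires only one of them to be accurate. This is what will allow us to start without a preliminary estimate.

\begin{lemma}\label{l:key}
Let $l\in\{1,2\}$. Fix a function $a$ with $|a|\lesssim1$, functions $v\in\cV$ and $w_1,w_2\in\cW$, and numbers $s>0$, $\varepsilon\in[\delta,1]$, $t\ge1$. From these, $\hat Q^0$, $\hat Q^l$ and the databases in $I_l$, one can compute a statistic $\hat\Theta$ with the following property. If $Q|a|\,Q|v|\lesssim s$ and $\min_i\dist(w_i,\rho)\lesssim r$, then for all $x\ge1$,
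\[
\mathbb P\big(E_l\cap\{|\hat\Theta-\Theta_l(a,v)|>Cx\Delta\}\big)\lesssim\delta e^{-t}+e^{-xt},
\]
where $C\lesssim1$ and
\[
\Delta=s\varepsilon+r^2+s\sqrt{t/K}+\tau+\tau^2/\delta,\qquad\tau^2=\varepsilon^{-d}\,t\,\delta^{d+2}.
\]
\end{lemma}

\begin{proof}
We treat $v_+$ and $v_-$ separately and subtract the results, so assume that $v\ge0$.

\emph{Features.} Apply Haussler's bound to the measure $v\hat Q^0$. It gives a family $\mathcal T\subset\cS$ of $O(\varepsilon^{-d})$ sets such that every $S\in\cS$ has some $T\in\mathcal T$ with $\hat Q^0(v\one_{S\triangle T})\le\varepsilon\hat Q^0v$. By $E_0$, we then have $Q(v\one_{S\triangle T})\le\varepsilon Qv+2r^2$. Let $\psi=(\psi_1,\dots,\psi_M)^\top$ list the functions $\one_T/w_i$, for $T\in\mathcal T$ and $i=1,2$. Thus $M\lesssim\varepsilon^{-d}$ and $|\psi_j|\lesssim1$. For the accurate $w_i$, the constant $c$ of \eqref{eq:close}, and the set $T$ attached to $S_k$, put
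\[
e_k=L_k-\frac{c\,\one_T}{\Omega_kw_i}=\frac{\one_{S_k}(w_i/\rho-c)+c(\one_{S_k}-\one_T)}{\Omega_kw_i}.
\]
Hence there is a vector $\theta_k$, with a single nonzero coordinate, such that
\begin{equation}\label{eq:approx}
L_k=\theta_k^\top\psi+e_k,\qquad\|\theta_k\|\lesssim1,\qquad Q(ve_k^2)\lesssim\varepsilon Qv+r^2.
\end{equation}
The vectors $\theta_k$ are only used in the analysis.

\emph{Gram matrix.} Let $t'=t+\log(M/\delta)$ and $\lambda=C_0Mt'/N$, for a large constant $C_0$. As $t'\lesssim t\log(1/\delta)$, \eqref{eq:num} gives $\lambda\lesssim\tau^2/\delta$. Put
\[
G=Q(v\psi\psi^\top),\qquad\hat G=\hat Q^l(v\psi\psi^\top),\qquad G_\lambda=G+\lambda\mathrm{Id},\qquad A=(\hat G+\lambda\mathrm{Id})^{-1}.
\]
We claim that, except with probability $O(\delta e^{-t})$,
\begin{equation}\label{eq:gram}
A\preceq2G_\lambda^{-1},\qquad\text{and every column of }G_\lambda^{-1/2}(\hat G-G)\text{ has norm at most }\sqrt\lambda.
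\end{equation}
We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. It states that if $X_i$ are independent centered $d_1\times d_2$ matrices with $\|X_i\|\le b$, and if $\sum\E X_iX_i^\top$ and $\sum\E X_i^\top X_i$ have norm at most $\sigma_0^2$, then
\[
\mathbb P\Big(\Big\|\sum X_i\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2}{2\sigma_0^2+2by/3}\Big).
\]
First apply it to the centered values of $vG_\lambda^{-1/2}\psi\psi^\top G_\lambda^{-1/2}$ at the $N$ points of $\hat Q^l$. The uncentered matrices are positive semidefinite, have norm $O(M/\lambda)$, and their means sum to at most $N\,\mathrm{Id}$. So $b\lesssim M/\lambda$ and $\sigma_0^2\lesssim NM/\lambda$, and we take $y=N/2$. Next apply it, for each $j$, to the centered values of $v\psi_jG_\lambda^{-1/2}\psi$. Here $b\lesssim\sqrt{M/\lambda}$ and $\sigma_0^2\lesssim N\tr(G_\lambda^{-1}G)\le NM$, and we take $y=N\sqrt\lambda$. In both cases the fraction in the exponent is $\gtrsim N\lambda/M=C_0t'$. For $C_0$ large, the total failure probability is $O(M^2e^{-2t'})=O(\delta e^{-t})$. This proves the claim. We now condition on $\hat Q^l$, and assume \eqref{eq:gram} and $E_l$.

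\emph{Bias.} Let $b_k=P_k(v\psi)=Q(vL_k\psi)$, and write $\|u\|_A^2=u^\top Au$. For any $g\in L_2(Q)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bessel}
\|Q(vg\psi)\|_A^2\le2\sup_{u\ne0}\frac{Q(vg\,u^\top\psi)^2}{u^\top G_\lambda u}\le2Q(vg^2).
\end{equation}
Expanding the last square shows that
\[
\|b_k\|_A^2=\big(2\theta_k^\top b_k-\theta_k^\top G\theta_k\big)-\theta_k^\top(A^{-1}-G)\theta_k+\|b_k-A^{-1}\theta_k\|_A^2.
\]
The first term equals $Q(vL_k^2)-Q(ve_k^2)$. The second is $O(r^2+\lambda)$, because $E_l$ controls the diagonal of $\hat G-G$. For the third, write
\[
b_k-A^{-1}\theta_k=Q(ve_k\psi)-(\hat G-G)\theta_k-\lambda\theta_k.
\]
By \eqref{eq:bessel}, \eqref{eq:gram} and $A\preceq\lambda^{-1}\mathrm{Id}$, its squared $A$-norm is $O(Q(ve_k^2)+\lambda)$. With \eqref{eq:approx}, we get
\[
\big|\,\|b_k\|_A^2-Q(vL_k^2)\big|\lesssim\varepsilon Qv+r^2+\lambda.
\]
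For $k\in I_l$, define
\[
Y_k=\hat P_k^0(a)\cdot\hat P_k^1(v\psi)^\top A\,\hat P_k^2(v\psi).
\]
These variables are independent, and $\E Y_k=P_k(a)\|b_k\|_A^2$. Therefore
\begin{equation}\label{eq:bias}
\Big|\avg_{k\in I_l}\E Y_k-\Theta_l(a,v)\Big|\lesssim s\varepsilon+r^2+\lambda.
\end{equation}

\emph{Second moment.} The vectors $\hat P_k^1(v\psi)$ and $\hat P_k^2(v\psi)$ are independent, with common second moment matrix $\Sigma_k\preceq b_kb_k^\top+O(1/m)\,G$. We have $\|b_k\|_A^2\lesssim Qv$ by \eqref{eq:bessel}, and $A^{1/2}GA^{1/2}\preceq2\,\mathrm{Id}$ by \eqref{eq:gram}. Hence, with $\|\cdot\|_F$ the Frobenius norm,
\[
\E\big[\big(\hat P_k^1(v\psi)^\top A\,\hat P_k^2(v\psi)\big)^2\big]=\|A^{1/2}\Sigma_kA^{1/2}\|_F^2\lesssim(Qv)^2+M/m^2.
\]
Moreover, $\E[\hat P_k^0(a)^2]\lesssim(Q|a|)^2+Q|a|/m\lesssim(Q|a|)^2+1/m^2$. Multiplying these bounds gives
\[
\E Y_k^2\lesssim\sigma^2:=s^2+\varepsilon^{-d}/m^2.
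\]

\emph{Averaging.} Let $\hat\Theta$ be the average over $I_l$ of the $Y_k$ clipped at $\pm\sigma\sqrt{K/t}$. Clipping changes each mean by $O(\sigma\sqrt{t/K})$. By the scalar Bernstein inequality, $|\hat\Theta-\E\hat\Theta|\lesssim x\sigma\sqrt{t/K}$ with probability at least $1-2e^{-xt}$. Since $\sigma\sqrt{t/K}\le s\sqrt{t/K}+\tau$, the lemma follows from \eqref{eq:bias}.
\end{proof}

\head{Step 3: a preliminary estimate.}
Let $\cW_r\subset\cW$ be an $r$-net for $\dist$, with $\log|\cW_r|\lesssim r^{-p}$. Let $w^*\in\cW_r$ satisfy $\dist(w^*,\rho)\le r$. Choose $t\asymp r^{-p}$ with $t\ge\max(1,2\log|\cW_r|)$, and let $C_1$ be a large constant.

We compare every two elements $w,w'$ of $\cW_r$, listed in an arbitrary order, for which $s=\dist(w,w')>C_1r$. Put
\[
a=\log(w'/w)-\hat Q^0\log(w'/w).
\]
By $E_0$, we have $Qa^2\lesssim s^2$ and $\Var_P(a)\gtrsim s^2$. Apply Lemma~\ref{l:key} to $\Theta_1(1,aw')$ and to $\Theta_1(a,w')$, with the candidates $w,w'$ and with $\varepsilon=r$. Let $U$ be the difference of the two estimates. For all $d\ge2$ we have
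\[
6(d+p+4)\le11(d+2)\qquad\text{and}\qquad6(p+2)\le11d.
\]
To check this, use $p=4/3$ if $d=2$, and $p<2$ if $d\ge3$. These inequalities give $\tau^2\lesssim r^{-d-p}\delta^{d+2}\le r^4$ and $t/K\lesssim r^{-p}\delta^d\le r^2$. As $r^2\le\delta$, we obtain $\Delta\lesssim sr$. By \eqref{eq:keyl} and a union bound, except with probability $O(\delta+|\cW_r|e^{-t})=O(\delta)$, we have
\[
|U-\cE_1(a,w'/\rho)|\lesssim sr\qquad\text{in all comparisons that involve }w^*.
\]

If $w'=w^*$, then \eqref{eq:close} gives $|\cE_1(a,w'/\rho)|\lesssim sr$. If $w=w^*$, then by \eqref{eq:close} the function $w'/\rho=(w'/w)(w/\rho)$ is within $O(r)$ of $c'e^a$ in $L_2(Q)$, for some $c'\asymp1$. Now $\Cov_k(a,e^a)\ge e^{-\|a\|_\infty}\Var_k(a)$ and $I_1$ is admissible. So in this case
\[
\cE_1(a,w'/\rho)\ge2c_1s^2-O(sr),
\]
for a constant $c_1>0$. None of these constants depends on $C_1$, once it is large enough.

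Declare $w$ the winner if $U\ge c_1s^2$, and $w'$ otherwise. For $C_1$ large, $w^*$ wins all its comparisons. Let $\tilde w$ be any element of $\cW_r$ that wins all its comparisons. It cannot have been compared with $w^*$, so
\[
\dist(\tilde w,\rho)\le(C_1+1)r.
\]
This step uses neither $\hat Q^2$ nor the databases in $I_2$. We condition on its outcome and assume the last inequality.

\head{Step 4: uniform estimation of the bilinear form.}
Let $s_j=2^{-j}$ for $0\le j\le J$, where $\delta\le s_J<2\delta$. For each $j$, take an $s_j$-net of $\cV_0$ in $L_2(\hat Q^0)$, contained in $\cV_0$ and of log-cardinality $O(s_j^{-p})$. For $g\in\cV_0$, let $g_j$ be a nearest point of this net, and let $g_{-1}=0$. By $E_0$ and $r^2\le\delta$, we have $Q|g_j-g_{j-1}|\lesssim s_j$ and $Q|g-g_J|\lesssim\delta$. Hence, for $a,v\in\cV_0$,
\begin{equation}\label{eq:chain}
\Theta_2(a,v)=\sum_{j=0}^J\big[\Theta_2(a_j-a_{j-1},v_j)+\Theta_2(a_{j-1},v_j-v_{j-1})\big]+O(\delta).
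\end{equation}
As $(a,v)$ varies, there are at most $\exp(C_2s_j^{-p})$ different terms at level $j$, for some constant $C_2$. Let $\kappa=(d-p)/(d+2)\in(0,1)$. Estimate each term by Lemma~\ref{l:key}, with
\[
w_1=w_2=\tilde w,\qquad s=s_j,\qquad\varepsilon=\delta s_j^{\kappa-1}\in[\delta,1],\qquad t=(C_2+1)s_j^{-p}.
\]
Let $\hat\Theta_2(a,v)$ be the sum of the estimates of the terms in \eqref{eq:chain}. At level $j$,
\[
s\varepsilon=\delta s_j^\kappa,\qquad\tau^2\lesssim\delta^2s_j^{d-p-d\kappa}=\delta^2s_j^{2\kappa},\qquad s\sqrt{t/K}\lesssim\delta s_j^{1-p/2},
\]
where the last bound uses $K\ge\delta^{-2}$. The values of $\Delta$ over the levels therefore sum to $O(\delta+r^2\log(1/\delta))=O(\delta)$. The failure probabilities sum to at most a constant times $\sum_j\big(\delta e^{-s_j^{-p}}+e^{-xs_j^{-p}}\big)$. Adding $\mathbb P(E_2^c)$, we find that $\zeta'=\sup_{\cV_0\times\cV_0}|\hat\Theta_2-\Theta_2|$ satisfies
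\[
\mathbb P(\zeta'>Cx\delta)\lesssim\delta+e^{-x}\qquad\text{for all }x\ge1.
\]
Integrating, we get $\E\min(\zeta',1)\lesssim\delta$.

\head{Step 5: the weights.}
Let $\hat w\in\cW$ minimize $\sup_{a\in\cA}|\hat\Theta_2(1,aw)-\hat\Theta_2(a,w)|$ up to $\delta$. By \eqref{eq:keyl} and $\cE_2(a,1)=0$,
\[
\sup_{a\in\cA}|\cE_2(a,\hat w/\rho)|\le4\zeta'+\delta.
\]
For $f\in\cF$, let $c_f=Q(f/\hat w)/Q(1/\hat w)\in[0,1]$ and $\varphi=(f-c_f)\rho/\hat w$. Then $P\varphi=0$ and $P(\varphi\hat w/\rho)=Pf-c_f$. Lemma~\ref{l:poisson}, with $I=I_2$ and $c_k=1/\Omega_k$, gives $|Pf-c_f|\le4\zeta'+\delta$.

Give the observations of $\hat Q^0$ weights proportional to $1/\hat w$, and the others weight zero. The weighted mean of $f$ is $\hat Q^0(f/\hat w)/\hat Q^0(1/\hat w)$, which is within $O(r^2)$ of $c_f$ by $E_0$. Thus $\Err\lesssim\min(\zeta',1)+\delta$ outside events of total probability $O(\delta)$, and $\E[\Err]\lesssim\delta$. \qed

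\section{Proofs of Theorem~\ref{t:lower} and Corollary~\ref{c:vc}}

Let $\mathbb F$ be the algebraic closure of the field with two elements. It is countable and contains $\mathbb F_q$ for every power $q$ of two. Let $\cZ=\mathbb F^d\times\{0,1\}$, and let $\cH$ consist of the two constant classifiers. Let $\cS$ consist of $\cZ$ and of the sets $\cZ\setminus(H\times\{y\})$, where $H$ is an affine hyperplane and $y\in\{0,1\}$.

The complements of these sets cannot shatter $d+1$ points. Indeed, such points would all lie in one set $H\times\{y\}$. One of them would then be in the affine hull of the others, and every hyperplane through the others would contain it. So $\cS$ has VC dimension at most $d$.

\head{Reduction to testing.}
We use two targets $P^0$ and $P^1$, under which the label $1$ has probability $(1-\Delta)/2$ and $(1+\Delta)/2$ respectively. Choosing the wrong classifier costs $\Delta$. Under each target, the sets $S_k$ are drawn independently from some distribution on $\cS$. Let $\chi^2$ be the chi-squared divergence of the resulting law of one database under $P^1$ from its law under $P^0$. Suppose that
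\begin{equation}\label{eq:test}
K\chi^2\le1/2,\qquad\text{and under each target}\quad\mathbb P(\text{Assumption~\ref{a:mass} or~\ref{a:overlap} fails})\le1/8.
\end{equation}
The two laws of the full data are then at total variation distance at most $\frac12\sqrt{(1+\chi^2)^K-1}\le1/2$. Any learner thus errs with probability at least $1/4$ under one of the targets. It follows that it errs with probability at least $1/8$ for some deterministic sets that satisfy the assumptions. Its expected excess risk on this instance is at least $\Delta/8$.

\head{The parametric term.}
Take $x=0$ almost surely, $S_k=\cZ$ and $\Delta=1/(4\sqrt n)$. The divergence for one observation is $4\Delta^2/(1-\Delta^2)\le1/(2n)$. The same argument, applied to the $n$ observations, gives the lower bound $1/(32\sqrt n)$.

\head{Class imbalance scenario.}
Let $m\le2$, $x=0$ and $\Delta=1/3$. Under $P^1$, a database sees both labels with probability $1/2$, only the label $0$ with probability $1/3$, and only the label $1$ with probability $1/6$. Under $P^0$, exchange the labels. Under $P^1$, two observations from one database have labels $(1,1)$ and $(0,0)$ with respective probabilities
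\[
\tfrac12\cdot\tfrac49+\tfrac16=\tfrac7{18}\qquad\text{and}\qquad\tfrac12\cdot\tfrac19+\tfrac13=\tfrac7{18}.
\]
Their law is thus invariant under the exchange, and $\chi^2=0$. All sets have mass at least $1/3$. Assumption~\ref{a:overlap} holds as soon as $K/4$ of the sets equal $\cZ$, which fails with probability at most $e^{-K/8}$. This proves (i) for $K\ge17$. For $K\le16$, the parametric term is bounded below by a constant.

\head{Hidden exclusion scenario.}
If $K<8d$, the bounds in (ii) and (iii) are $O(n^{-1/2})$ and are already proved. So let $K\ge8d$, and let $q\ge2^{16}$ be a power of two. Under both targets, let $x=0$ when $y=0$, and let $x$ be uniform on $\mathbb F_q^d$ when $y=1$. With $o=\sqrt{1-1/q}$, let the odds of the label $1$ be $o$ under $P^0$ and $1/o$ under $P^1$. Then
\[
\Delta=\frac{1-o}{1+o}\ge\frac1{4q}.
\]
Under $P^0$, take $S_k=\cZ$. Under $P^1$, take $S_k=\cZ\setminus(H_k\times\{1\})$, where $H_k$ is uniform among the $M=q(q^d-1)/(q-1)\ge q^d$ affine hyperplanes defined over $\mathbb F_q$.

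Assumption~\ref{a:mass} always holds. A given point of $\mathbb F_q^d$ lies in $H_k$ with probability $1/q$. So the probability that some point lies in more than $K/4$ of the hyperplanes is at most
\[
q^d\,2^Kq^{-K/4}\le(2q^{-1/8})^K\le2^{-K}\le1/8.
\]
Outside this event, every two points of the support lie together in at least $K/2$ sets, and Assumption~\ref{a:overlap} holds.

Removing $H\times\{1\}$ multiplies the odds of the label $1$ by $o^2$, and so turns the odds of $P^1$ into those of $P^0$. The density $L_H$ of the conditioned law with respect to $P^0$ is therefore $1$ when $y=0$, and $\one_{H^c}(x)/(1-1/q)$ when $y=1$. Let $\theta=P^0(y=1)\le1/2$ and $u=1/(q-1)$. Two non-parallel hyperplanes meet in a fraction $q^{-2}$ of the points, whence
\[
P^0(L_HL_{H'})=\begin{cases}1+\theta u&\text{if }H=H',\\1-\theta u^2&\text{if }H,H'\text{ are parallel and distinct},\\1&\text{otherwise.}\end{cases}
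\]
Each hyperplane has $q-1=1/u$ distinct parallels. Consequently
\[
\chi^2=\frac1M\Big[(1+\theta u)^m-1+\frac{(1-\theta u^2)^m-1}u\Big].
\]
For $b\in[0,1]$, we have $(1+b)^m-1\le mb+m^2b^2e^{mb}/2$ and $(1-b)^m-1\le-mb+m^2b^2/2$. The linear terms cancel. As $\theta u\le1/q$, we are left with
\begin{equation}\label{eq:chi}
\chi^2\le m^2q^{-d-2}e^{m/q}.
\end{equation}

If $K\ge m^d$, then $\delta=(Km^2)^{-1/(d+2)}\le1/m$. Choose $q\in[2^{16}/\delta,2^{17}/\delta)$. Then $K\chi^2\le2^{-16(d+2)}e$, so \eqref{eq:test} holds, and $\Delta\gtrsim\delta$. This proves (iii).

If $K\le m^d$, let $\Lambda=\log(em^d/K)$, which lies in $[1,dm]$. Choose $q\in[Cm/\Lambda,2Cm/\Lambda)$, with $C\ge2^{16}d$. Then
\[
K\chi^2\le\frac K{m^d}\Big(\frac mq\Big)^{d+2}e^{m/q}\le C^{-d-2}\Lambda^{d+2}e^{1-\Lambda/2},
\]
which is at most $1/2$ when $C$ is large enough in terms of $d$. So \eqref{eq:test} holds, and $\Delta\gtrsim\Lambda/m$. Together with the parametric term, this proves (ii). \qed

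\head{Proof of Corollary~\ref{c:vc}.}
The proof of Theorem~\ref{t:upper} uses no property of $\cF$ other than its range and its covering numbers. Part (ii) with $\cF=\{f\}$ thus shows that (a) implies (b).

Conversely, suppose that $\cS$ has infinite VC dimension, and let $q=2^{16}$. Subsets of shattered sets are shattered, so we can choose pairwise disjoint shattered sets $\cZ_d$ of size $q^d+1$, for $d\ge2$. Identify $\cZ_d$ with the support of the targets in the hidden exclusion scenario. All selection sets of that scenario are then traces of members of $\cS$. Let $f$ be the label on each $\cZ_d$, and zero elsewhere. For $K=8d$, \eqref{eq:chi} shows that $K\chi^2\to0$ as $d\to\infty$, so \eqref{eq:test} holds for large $d$. Since $P^1f-P^0f\ge1/(4q)$, every estimator has worst-case expected error at least $1/(64q)$ for these values of $K$. Hence (b) fails. \qed

\end{document}
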